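# CYCLES OF THE SEMISMOOTH NEWTON METHOD FOR FRICTIONLESS CONTACT IN PLANE ELASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method, or primal-dual active set strategy, is studied for linear finite element discretizations of frictionless contact of a homogeneous isotropic plane body. Every run without ties of the method on a strictly convex quadratic program with non-negativity constraints is shown to be reproduced, step by step, by a Signorini problem on a suitable polygon with holes. The data of this problem are fixed, and the assertion holds on all sufficiently fine quasi-uniform meshes. In particular, the method can cycle when started from the unconstrained solution. A cycle with fixed data is also obtained for a star-shaped polygon. For a sufficiently slender rectangle clamped at one end, cycles occur on every sufficiently fine quasi-uniform mesh for an open, mesh-dependent set of obstacles. The results hold for all Lamé parameters with positive definite energy.

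AMS Subject Classification 90C33, 49M15, 65N30, 74M15.

## 1. Introduction

After discretization and elimination of the unconstrained unknowns, frictionless contact problems take the form

$$\text{minimize}\quad \tfrac12 d^\top Qd-f^\top d\quad\text{subject to } d\in\mathbb R^{B},\ d\ge0, \tag{1}$$

with a finite index set $B$ and a symmetric, positive definite matrix $Q$. A standard solver is the primal-dual active set strategy, which is a semismooth Newton method [8, 11]. It converges from every initial guess if $Q$ is an M-matrix or a sufficiently small perturbation of one [8]. Without such structure it may cycle. Examples of order three are known for P-matrices [1] and for symmetric, positive definite matrices [5].

We are concerned with the matrices which come from plane elasticity. Let $\Omega\subset\mathbb R^2$ be a Lipschitz polygon whose boundary is divided into $\Gamma_d$, $\Gamma_n$ and $\Gamma_c$. As in [9] we normalize the shear modulus and set

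$$b(u,v)=\int_\Omega\sigma(u):\varepsilon(v),\qquad \sigma(u)=2\varepsilon(u)+(\kappa-1)(\operatorname{div}u)I,\qquad\kappa>0 .$$

With $H=\{u\in H^1(\Omega)^2:u=0\text{ on }\Gamma_d\}$ and the inward unit normal $\nu$, the problem is

$$\text{minimize}\quad\tfrac12b(u,u)-\int_{\Gamma_n}g\cdot u\quad\text{over }u\in H\quad\text{subject to }u\cdot\nu\ge\psi\text{ on }\Gamma_c. \tag{2}$$

Throughout, $\kappa>0$ and a small constant $c_0>0$ are fixed. A *mesh of size $h$* is a conforming triangulation whose triangles have diameter at most $h$ and contain a disc of radius $c_0h$. We use linear elements and impose the constraint at the nodes of $\overline\Gamma_c\setminus\overline\Gamma_d$. This gives (1), where $d$ is the vector of nodal gaps and $Q$ is the Schur complement $S$ of the stiffness matrix.

Hintermüller, Kovtunenko and Kunisch [9] prove global convergence when the stiffness matrix is an M-matrix, which covers their discretization of the scalar analogue of (2). For (2) they find numerically that $S$ is close to an M-matrix, and they report convergence from all initial guesses tried. Sufficient conditions for monotone convergence in crack problems are given in [10]. In the recent experiments of Papadopoulos and Hintermüller [13], the iteration count for elastic contact grows only slowly under refinement. This raises the question of which runs of the method are possible for an elastic body. Does the origin of $S$ exclude the cycles of [1, 5], at least on fine meshes?

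We show that it does not. If the shape of the body may be chosen, every run without ties on any problem (1) occurs for a Signorini problem with fixed data, on all sufficiently fine meshes (Theorem 4.1). Cycles with fixed data occur already for a star-shaped polygon (Theorem 4.2). They also occur in the configuration of [9, Section 4.2] if the square is replaced by a sufficiently slender rectangle and the obstacle may depend on the mesh (Theorem 4.4). To our knowledge these are the first proofs of cycling for finite element discretizations of (2). The theorems of [9] for the Lamé system are conditional and are not contradicted. We do not decide the case of the square itself.

The closest related results concern effective stiffnesses. Apart from the obvious restrictions, arbitrary quadratic energies can be approximated by three-dimensional composites [3] and realized by plane spring networks [7], and we borrow this idea. Approximation in energy does not determine a run of the algorithm, because each step depends on the sign of every nodal gap and force. Our main task is to control these signs on all fine meshes.

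Section 2 recalls the algorithm and gives two small cycles. In Section 3 runs are transferred from trusses to discretized elastic bodies. Section 4 contains the three results announced above.

## 2. The algorithm and two small cycles

For $A\subset B$ let $(d^A,p^A)$ be the unique solution of

$$Qd-p=f,\qquad d_i=0\ \text{ for }i\in A,\qquad p_i=0\ \text{ for }i\notin A. \tag{3}$$

The contact force $p$ is the negative of the multiplier $\lambda$ in [9]. By (3), the set $\{i:d_i+\alpha\lambda_i<0\}$ selected by the method does not depend on $\alpha>0$. It equals

$$T(A)=\{i\in A:p^A_i>0\}\cup\{i\notin A:d^A_i<0\}.$$

As in [9], we start from the unconstrained minimizer.

**Algorithm 1.**

(0) *Set $A^0=T(\emptyset)$ and $k=0$.*

(1) *Solve (3) for $A=A^k$ and set $A^{k+1}=T(A^k)$.*

(2) *Stop if $A^{k+1}=A^k$. Otherwise increase $k$ and return to step 1.*

**Definition 2.1.** *A set $A$ is* strict *if $p_i^A\ne0$ for $i\in A$ and $d_i^A\ne0$ for $i\notin A$. Let $(Q,f)$ have the index set $\{1,\dots,n\}$. A second problem, with the map $T'$,* reproduces *$(Q,f)$ if it has disjoint nonempty sets of indices $B_1,\dots,B_n$ such that*

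$$T'(B_A)=B_{T(A)}\quad\text{for every strict }A,\qquad\text{where } B_A:=\bigcup_{i\in A}B_i .$$

A run is *without ties* if $\emptyset$ and all $A^k$ are strict. The run on the second problem is then $B_{A^0},B_{A^1},\dots$, and it has the same length or the same period. For given $Q$, all sets are strict unless $f$ lies on one of finitely many hyperplanes.

We shall use two elementary facts. Under small perturbations of $(Q,f)$, strict sets remain strict and keep their images. Further, multiplying the components of $d$ and $p$ by positive numbers does not change $T$.

Our first example is

$$Q=\begin{pmatrix}4&-9&-1\\-9&25&6\\-1&6&4\end{pmatrix},\qquad f=\begin{pmatrix}20\\-44\\-1\end{pmatrix}. \tag{4}$$

The leading minors of $Q$ are $4$, $19$ and $15$. Table 1 shows that the run is without ties and has period three.

| $A$ | $d^A$ | $p^A$ | $T(A)$ |
|---|---|---|---|
| $\emptyset$ | $(-11/15,\,-3,\,61/15)$ | $(0,0,0)$ | $\{1,2\}$ |
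| $\{1,2\}$ | $(0,0,-1/4)$ | $(-79/4,\,85/2,\,0)$ | $\{2,3\}$ |
| $\{2,3\}$ | $(5,0,0)$ | $(0,-1,-4)$ | $\emptyset$ |

TABLE 1. The cycle for the data (4).

The second example is a beam on four supports. The Green function of a beam which is free at $0$ and clamped at $1$ is

$$G(x,x')=\int_0^1(s-x)_+(s-x')_+\,ds .$$

For distinct $\xi_1,\dots,\xi_4\in(0,1)$ the matrix $\mathbf G=(G(\xi_i,\xi_k))$ is positive definite and has positive entries.

**Theorem 2.2.** *There exist $\xi_1,\dots,\xi_4$ and $f$ such that the run for $(\mathbf G^{-1},f)$ is without ties and reads*

$$\{1,2,3,4\}\to\{2,3,4\}\to\{3\}\to\{1,2,3\}\to\{2,3,4\}\to\cdots. \tag{5}$$

*Proof.* The number $d^\top\mathbf G^{-1}d$ is the minimum of $\int_0^1(W'')^2$ subject to $W(\xi_i)=d_i$ and $W(1)=W'(1)=0$. Take $\xi_i=i/\Lambda$ with $\Lambda$ large. Then $\Lambda^{-3}d^\top\mathbf G^{-1}d$ is the corresponding minimum on $(0,\Lambda)$ with knots $1,2,3,4$. It is bounded below by the energy of the natural cubic spline through the data. It exceeds this energy by $O(1/\Lambda)$, as one sees by cutting off the affine continuation of the spline on $(\Lambda/2,\Lambda)$.

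With $\Delta_i=d_{i-1}-2d_i+d_{i+1}$, the spline has the energy $\frac25(4\Delta_2^2-2\Delta_2\Delta_3+4\Delta_3^2)$. Hence

$$Q_\Lambda:=\tfrac52\Lambda^{-3}\mathbf G^{-1}\longrightarrow\begin{pmatrix}4&-9&6&-1\\-9&24&-21&6\\6&-21&24&-9\\-1&6&-9&4\end{pmatrix}\quad\text{as }\Lambda\to\infty .$$

It suffices to treat $Q_\Lambda$. Let $f=(20,-44,f_3,-1)^\top$. If $3\in A$, then $f_3$ affects only $p_3^A$, so we first consider the indices $1,2,4$.

For $A=\{1,2,3,4\}$ we have $p^A=-f$. For $A=\{1,2,3\}$ and $A=\{2,3,4\}$ the components in question tend to those in the second and third row of Table 1. For $A=\{3\}$ the positive definite submatrix with indices $1,2,4$ tends to a matrix whose kernel is spanned by $r=(2,1,-1)$. Since $r\cdot(20,-44,-1)<0$, the direction of $(d_1^A,d_2^A,d_4^A)$ tends to that of $-r$. Thus all these signs agree with (5) if $\Lambda$ is large.

Fix such a $\Lambda$ and take $-f_3$ large. Then $p_3^A>0$ for the four sets in (5), and $d^\emptyset=\mathbf Gf<0$ componentwise. □

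## 3. From trusses to discretized elastic bodies

We put $E=4\kappa/(\kappa+1)$ and $\vartheta=(\kappa-1)/(\kappa+1)$. The strain $\operatorname{diag}(1,-\vartheta)$ then produces the uniaxial stress $\operatorname{diag}(E,0)$.

A *truss* is a finite connected plane graph with at least two straight edges, called bars. Vertices of degree one are *ends*, and the others are *joints*. Each end is clamped, or loaded, or one of the *feet* $1,\dots,n$.

A displacement $U$ consists of a vector $U_P\in\mathbb R^2$ at each joint $P$ and a number at each loaded end and each foot. This number is the axial displacement, measured into the bar. Clamped ends do not move. The bar $k$ has length $\ell_k$, unit direction $\tau_k$ and linearized relative elongation $\epsilon_k(U)$. The truss is *rigid* if $\epsilon(U)=0$ implies $U=0$.

Given loads $g_m$ at the loaded ends and numbers $\psi_i$ at the feet, we minimize

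$$\tfrac12\sum_kE\ell_k\epsilon_k(U)^2-\sum_mg_mU_m\quad\text{subject to }d_i:=U_i-\psi_i\ge0,\quad i=1,\dots,n .$$

For a rigid truss, elimination of the other unknowns gives a problem (1), which we call the *truss problem*. Let $U$ be the displacement belonging to $(d^A,p^A)$, and let $N_k=E\epsilon_k(U)$. Then

$$\sum_kN_k\ell_k\epsilon_k(V)=\sum_mg_mV_m+\sum_ip_i^AV_i\qquad\text{for all }V. \tag{6}$$

In particular, $N_k=-p_i^A$ in the bar of the foot $i$.

Let $R_k$ be the closed rectangle of width $w$ whose midline is the bar $k$. Let $J_P$ be the closed axis-parallel square of side $2w$ centered at the joint $P$. For small $w$ the interior $\Omega_w$ of the union of these sets is a Lipschitz polygon, since near each joint it is star-shaped with respect to a disc. Each end of the truss becomes a side of length $w$.

We pose (2) on $\Omega_w$ as follows. The clamped ends form $\Gamma_d$. The sides $\gamma_1,\dots,\gamma_n$ at the feet form $\Gamma_c$, with $\psi=\psi_i$ on $\gamma_i$. We set $g=g_m\nu$ on the loaded ends and $g=0$ elsewhere.

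We need one consequence of the theory of corner singularities [6, 14]. Suppose the volume forces are square integrable and the boundary data are constant on each side. If the characteristic equation of a corner has no root with $0<\operatorname{Re}\zeta\le\frac12$, then weak solutions belong to $H^{3/2+s}$ near that corner for some $s\in(0,\frac12)$, with the corresponding estimate.

This condition holds in $\Omega_w$. Write $\zeta=\zeta_1+i\zeta_2$ with $0<\zeta_1\le\frac12$.

- Between two sides with prescribed traction and with angle $\omega<2\pi$, the equation is $\sin\zeta\omega=\pm\zeta\sin\omega$. Its real part fails, because $\sin(\zeta_1\omega)\ge2\zeta_1\sin(\omega/2)>\zeta_1|\sin\omega|$.
- At a right angle between a clamped and a free side it is $4K\sin^2(\pi\zeta/2)+4\zeta^2=(K+1)^2$, with $K=1+2/\kappa$. The imaginary part forces $\zeta_2=0$, and then the left side is at most $2K+1$.
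- If $u\cdot\nu$ is constant and the shear stress vanishes on $\gamma_i$, reflection across $\gamma_i$ removes the two adjacent corners.

**Theorem 3.1.** *For every rigid truss with given data there is $w_0>0$ with the following property. For each $w<w_0$ there is $h_0>0$ such that, on every mesh of $\Omega_w$ of size $h<h_0$, the discretization of (2) reproduces the truss problem. The set $B_i$ consists of all nodes on $\overline\gamma_i$.*

*Proof.* There are finitely many strict sets, so we may fix one, $A$. We write $d=d^A$ and $p=p^A$, and take $U$ and $N_k$ as in (6). Let $u\in H$ minimize the functional in (2) subject only to $u\cdot\nu=\psi_i$ on $\gamma_i$ for $i\in A$. Its Galerkin approximation $u_h$ is the discrete state belonging to $B_A$.

Below, $\|\cdot\|$ denotes the $L^2$-norm, taken over $\Omega_w$ unless a set is indicated. Constants $C$ and $O$-terms are independent of $w$ and $h$.

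(i) *Averages.* For $v\in H$ define a truss displacement $\Pi v$ by the mean of $v$ over $J_P$ at the joints and the mean of $v\cdot\nu$ over the end sides. Then

$$\Big|\int_{R_k}\tau_k\cdot\varepsilon(v)\tau_k-w\ell_k\epsilon_k(\Pi v)\Big|\le Cw\|\varepsilon(v)\|. \tag{7}$$

Indeed, the integral is $w$ times the difference of the means of $v\cdot\tau_k$ over the two short sides of $R_k$. A short side at a joint $P$ is a segment in $J_P$ centered at $P$. For a rigid motion the means over this segment and over $J_P$ agree. For general $v$ they therefore differ by at most $C\|\varepsilon(v)\|_{J_P}$, by the Korn and trace inequalities. This bound is invariant under scaling, and (7) follows.

Since $|R_k|\le Cw$ and the truss is rigid, (7) implies

$$|\Pi v|\le Cw^{-1/2}\|\varepsilon(v)\|. \tag{8}$$

(ii) *An approximate solution.* Put $\tilde u=U_P$ on $J_P$. On $R_k$, with the axial coordinate $\xi$ and the signed distance $r$ from the midline, put

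$$\tilde u=\big(\phi_1(\xi)-r\phi_2'(\xi)\big)\tau_k+\big(\phi_2(\xi)-\vartheta r\phi_1'(\xi)\big)\tau_k^\perp .$$

The smooth function $\phi_2$ is independent of $w$. It interpolates the transverse displacements of the endpoints and is constant near them. On a bar with a foot or a loaded end it is constant throughout, with the value given by the joint.

The function $\phi_1$ is the affine interpolant of the axial displacements, modified within distance $2C_1w$ of joints and clamped ends. We make it equal to its end value within distance $C_1w$, with $|\phi_1'|+w|\phi_1''|\le C$. For large $C_1$ the definitions of $\tilde u$ agree on all overlaps. Hence $\tilde u\in H$, and $\tilde u\cdot\nu=U_i$ on $\gamma_i$.

On $R_k$ the axial, transverse and shear strains are $\phi_1'-r\phi_2''$, $-\vartheta\phi_1'$ and $-\vartheta r\phi_1''/2$. Therefore

$$\sigma(\tilde u)-\sum_kN_k\,\tau_k\otimes\tau_k\,1_{R_k}$$

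is $O(1)$ on a set of area $O(w^2)$ and is $O(w)$ elsewhere. Its norm is $O(w)$.

Let $z=u-\tilde u$. Since $z\cdot\nu=0$ on $\gamma_i$ for $i\in A$, we have $p_i(\Pi z)_i=0$ for all $i$. The equation for $u$, together with (7) and (6), yields

$$b(z,z)=w\sum_mg_m(\Pi z)_m-w\sum_kN_k\ell_k\epsilon_k(\Pi z)+O(w)\|\varepsilon(z)\|=O(w)\|\varepsilon(z)\| .$$

Thus

$$\|\varepsilon(z)\|\le Cw. \tag{9}$$

Now fix a foot $i$, with a bar of length $\ell$. Choose coordinates in which $\gamma_i=(-\frac w2,\frac w2)\times\{0\}$ and $\nu=(0,1)$, and set

$$\Sigma=(-\tfrac w2,\tfrac w2)\times(0,\tfrac\ell2),\qquad\Sigma_j=(-\tfrac w2,\tfrac w2)\times(0,jw).$$

In $\Sigma$ the field $\tilde u$ is affine, with stress $-p_i\,\nu\otimes\nu$. Hence $z$ solves the homogeneous Lamé system there and is traction-free on the long sides. On $\gamma_i$ it is traction-free if $i\notin A$, and it satisfies $z_2=\sigma_{12}(z)=0$ if $i\in A$.

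(iii) *Feet $i\notin A$.* On each square $J\subset\overline\Omega_w$, Korn's inequality gives a constant skew matrix $\omega_J$ with $\|\nabla z-\omega_J\|_J\le C\|\varepsilon(z)\|_J$. If a side of $J$ is clamped, we can take $\omega_J=0$.

A rigid truss has a clamped end. Hence every square of side $w$ in $\overline\Sigma_3$ is joined to such a square by a chain of $O(1/w)$ squares of side $w$ or $2w$. The chain can be chosen with bounded multiplicity and with consecutive overlaps of area at least $w^2/C$. Summing the differences of the $\omega_J$ and using the Cauchy–Schwarz inequality, we obtain

$$\|\nabla z\|_{\Sigma_3}\le Cw^{-1/2}\|\varepsilon(z)\|. \tag{10}$$

By local regularity and scaling, the oscillation of $z$ on $\gamma_i$ is at most $C\|\nabla z\|_{\Sigma_3}$. The mean of $z\cdot\nu$ is controlled by (8). With (9) this gives

$$|u\cdot\nu-\psi_i-d_i|\le Cw^{1/2}\quad\text{on }\overline\gamma_i . \tag{11}$$

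(iv) *Feet $i\in A$.* We use the energy argument for Saint-Venant's principle [15]. Testing with $(\chi(y),0)$, where $\chi(0)$ is arbitrary, shows that $\int\sigma_{12}(z)\,dx=0$ on horizontal sections of $\Sigma$. Testing with $(0,\chi(y))$ and $(0,x\chi(y))$ for compactly supported $\chi$ then shows that $\int\sigma_{22}(z)\,dx$ and $\int x\sigma_{22}(z)\,dx$ do not depend on $y$.

Consequently the $L^2$-projection $a_0+a_1x$ of $\sigma_{22}(z)(\cdot,y)$ onto affine functions does not depend on $y$. By (9) its norm over $\Sigma$ is $O(w)$, so $|a_0|+w|a_1|\le Cw^{1/2}$. The field

$$\hat z=E^{-1}\Big(-\vartheta\big(a_0x+\tfrac12a_1x^2\big)-\tfrac12a_1y^2,\ (a_0+a_1x)y\Big)$$

has the stress $(a_0+a_1x)\,\nu\otimes\nu$ and satisfies the same equation and boundary conditions as $z$. For $\bar z=z-\hat z$ all three section integrals vanish.

Let $\mathcal E(Y)$ be the integral of $\sigma(\bar z):\varepsilon(\bar z)$ over $\Sigma\cap\{y<Y\}$. We test with $\chi(y)\bar z$, where $\chi$ equals $1$ below $Y$ and decreases linearly to $0$ on $(Y,Y+w)$. Since the section integrals vanish, any rigid motion may be subtracted from $\bar z$ in the term containing $\chi'$. The Korn and Poincaré inequalities on a square give

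$$\mathcal E(Y)\le C\big(\mathcal E(Y+w)-\mathcal E(Y)\big).$$

Summation over $Y=3w,4w,\dots$ yields $\mathcal E(3w)\le Cw\,\mathcal E(\ell/2)\le Cw^3$. Together with the bound on $a_0$ and $a_1$, this shows $\|\varepsilon(z)\|_{\Sigma_3}\le Cw^{3/2}$.

Extend $z_1$ evenly and $z_2$ oddly across $\gamma_i$. The extension solves the Lamé system in a piece of a strip with traction-free sides. Regularity at a flat boundary and scaling give

$$|\sigma(u)+p_i\,\nu\otimes\nu|+w|\nabla^2u|\le Cw^{1/2}\quad\text{in }\Sigma_2 . \tag{12}$$

(v) *Discretization.* We fix $w$ and let $h\to0$. The $o$-terms may depend on $w$, but they are uniform over the meshes. Let $I_h$ be nodal interpolation and $e=u_h-I_hu$. Both $u$ and the solutions of the adjoint problem belong to $H^{3/2+s}$. Céa's lemma and the duality argument [2] therefore give

$$\|e\|_{H^1}=o(h^{1/2}),\qquad\|e\|=o(h). \tag{13}$$

By an inverse inequality, $e\to0$ uniformly. Hence, by (11), all nodal gaps on a foot $i\notin A$ equal $d_i+O(w^{1/2})+o(1)$.

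For $i\in A$ we localize in the manner of [12]. Let $\chi(y)\in[0,1]$ be a smooth cutoff in $\Sigma$, equal to $1$ for $y\le w$ and to $0$ for $y\ge3w/2$, and extend it by zero. Put $v_h=I_h(\chi^2e)$. Since $e$ is piecewise linear, $\|\chi^2e-v_h\|_{H^1}\le C(w)h\|e\|_{H^1}$. Also, $|b(\chi e,\chi e)-b(e,\chi^2e)|\le C(w)\|e\|^2$. From (13) and Galerkin orthogonality we infer

$$b(\chi e,\chi e)=b(u-I_hu,v_h)+o(h^2),\qquad\|\nabla v_h\|\le\|\nabla(\chi e)\|+o(h).$$

By (12), $\|\nabla(u-I_hu)\|\le Cw^{1/2}h$ on the support of $v_h$. Korn's inequality on $\Sigma_2$, for fields vanishing on the upper side, has a constant independent of $w$. It follows that

$$\|\nabla(\chi e)\|\le\big(Cw^{1/2}+o(1)\big)h .$$

On each triangle $\nabla e$ is constant, and the area is at least $h^2/C$. Thus $|\nabla e|\le Cw^{1/2}+o(1)$ on all triangles meeting $\overline\gamma_i$. With (12) we conclude that on these triangles

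$$\sigma(u_h)=-p_i\,\nu\otimes\nu+O(w^{1/2})+o(1).$$

Let $\varphi_j$ be the basis function of a node on $\overline\gamma_i$, possibly a corner. The adjacent sides are parallel to $\nu$, so $\int_{\Omega_w}\partial_y\varphi_j=-\int_{\gamma_i}\varphi_j$. The contact force at this node is therefore

$$b(u_h,\varphi_j\nu)=\big(p_i+O(w^{1/2})+o(1)\big)\int_{\gamma_i}\varphi_j .$$

Since $A$ is strict, we may choose first $w$ and then $h$ so small that all nodal forces on $\overline\gamma_i$ have the sign of $p_i$ for $i\in A$, and all nodal gaps have the sign of $d_i$ for $i\notin A$. This proves $T'(B_A)=B_{T(A)}$. □

The proof uses no discrete maximum principle. It is replaced by the fact that linear elements represent the uniform compression of a foot exactly.

## 4. Non-convergence results

### 4.1. The Signorini problem on a flat foundation

We first realize an arbitrary problem (1) by a slightly distorted square grid.

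**Theorem 4.1.** *Let $Q\in\mathbb R^{n\times n}$ be symmetric and positive definite, and let $f\in\mathbb R^n$. There exist a Lipschitz polygon $\Omega\subset\{y>0\}$, in general with holes, a clamped part $\Gamma_d$ and a piecewise constant vertical load $g$ with the following property. The set $\Gamma_c=\partial\Omega\cap\{y=0\}$ consists of $n$ segments, and the discretization of (2) with $\psi=0$ reproduces $(Q,f)$ on every sufficiently fine mesh.*

*Proof.* Write $Q=Z^\top Z$ with an invertible matrix $Z$. For small $\eta>0$ and $j=1,\dots,n$ define $y_{j,0},\dots,y_{j,n+1}$ by

$$y_{j,0}=y_{j,n+1}=j,\qquad y_{j,i+1}-2y_{j,i}+y_{j,i-1}=\eta Z_{ji},\quad i=1,\dots,n,$$

and put $P_{ji}=(i,y_{j,i})$. The truss consists of $n$ cables and $n$ posts. The cable $j$ is the chain of bars through $P_{j0},\dots,P_{j,n+1}$, with both ends clamped. The post $i$ is the vertical chain through $(i,0),P_{1i},\dots,P_{ni},(i,n+1)$. Its lower end is the foot $i$, and its upper end carries the load $g_i$. For small $\eta$ this is a plane graph.

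Let arbitrary forces $p_i$ and $g_i$ act at the ends of the posts. By horizontal equilibrium at the joints, the horizontal component $\theta_j$ of the tension is constant along the cable $j$. This cable exerts the upward force $\eta Z_{ji}\theta_j$ on $P_{ji}$. Vertical equilibrium of the posts gives

$$p-g+\eta Z^\top\theta=0 .$$

This determines $\theta$. The forces in the bars of the posts are then determined successively, and they are $O(|p|+|g|)$ uniformly in $\eta$.

In particular, the homogeneous equilibrium equations have only the zero solution. There are $2n(n+1)$ bars and equally many displacement unknowns. Hence the equilibrium matrix and its transpose are invertible, and the truss is rigid.

The bars of the cable $j$ have lengths $1+O(\eta^2)$ and tensions $\theta_j(1+O(\eta^2))$. The complementary energy is therefore the quadratic form

$$\frac1{2E}\sum_k\ell_kN_k^2=\frac{n+1}{2E\eta^2}\Big[(p-g)^\top Q^{-1}(p-g)+O(\eta^2)\big(|p|^2+|g|^2\big)\Big].$$

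Its gradient with respect to $p$ is the vector $d$ of foot displacements. Choose $g_i=-f_i$. After multiplication of $d$ by $E\eta^2/(n+1)$, the truss problem tends to $(Q,f)$ as $\eta\to0$. For small $\eta$, every strict set of $(Q,f)$ is thus strict for the truss problem and has the same image. Theorem 3.1 completes the proof. □

Applied to (4), the theorem gives one body and one load for which Algorithm 1 has period three on every sufficiently fine mesh. As $h\to0$ the three iterates converge in $H^1$. By (11) and (12) none of the limits solves (2), since each penetrates the foundation or pulls on it.

After reflection in $\{y=0\}$, these problems are symmetric crack problems in the sense of [9, Section 4.3], with the crack occupying the whole interface. Theorem 4.1 therefore applies to that class as well.

### 4.2. A star-shaped body

Holes are not needed for a cycle.

**Theorem 4.2.** *There exists a star-shaped polygon with two clamped sides and three contact sides, and an obstacle which is constant on each contact side, such that for $g=0$ Algorithm 1 has period three on every sufficiently fine mesh.*

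*Proof.* Take $(Q,f)$ from (4), and let $\mu>0$ be the smallest eigenvalue of $Q^{-1}$. Then $Q^{-1}-\mu I$ is the Gram matrix of three vectors $a_i\in\mathbb R^2$. We perturb these vectors, and $Q$ with them, so that they are nonzero and pairwise non-parallel. The cycle persists.

Put $\nu_i=a_i/|a_i|$, $\ell_i=\mu/|a_i|^2$ and $\Lambda=\operatorname{diag}(|a_i|)$. Consider the truss with a single joint at the origin, feet at $-\ell_i\nu_i$, and two perpendicular clamped bars of length one in other directions. It is rigid. Forces $p$ at the feet produce the foot displacements

$$E^{-1}\big(\nu_i\cdot\nu_k+\ell_i\delta_{ik}\big)_{i,k}\,p=E^{-1}\Lambda^{-1}Q^{-1}\Lambda^{-1}p .$$

For $\psi=-E^{-1}\Lambda^{-1}Q^{-1}f$ the gaps satisfy $Q(E\Lambda d)-\Lambda^{-1}p=f$. The truss problem thus has the same map $T$ as $(Q,f)$. The polygon $\Omega_w$ is star-shaped, and Theorem 3.1 applies. □

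### 4.3. The rectangle with an obstacle

Let $\Omega=(0,1)\times(0,t)$ with $t\le1$. Let $\Gamma_d$ be its right side and $\Gamma_c$ its entire lower side. For $t=1$ this is the geometry of [9, Section 4.2].

We denote the constrained nodes by $(x_j,0)$, $j\in B$, and introduce the bending stiffness $D=Et^3/12$ and the scaled compliance matrix $G^h=DS^{-1}$.

**Lemma 4.3.** (i) *We have*

$$\lim_{t\to0}\ \limsup_{h\to0}\ h^2\sum_{j,l\in B}|G^h_{jl}-G(x_j,x_l)|^2=0 .$$

(ii) *For fixed $t$, small $h$, and $x_j$ in a fixed compact subset of $(0,1)$, the entries $G^h_{jj}$ lie between two positive multiples of $\log(1/h)$.*

*Proof.* (i) Let $\mathcal G_t$ map a pressure $p\in L^2(0,1)$ on $\Gamma_c$ to $Du_2(\cdot,0)$, where $u$ is the resulting displacement without constraint. Let $\mathcal G_{t,h}$ be its finite element version. The latter has the kernel $\sum_{j,l}G^h_{jl}\varphi_j(x)\varphi_l(x')$.

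The chain argument leading to (10) gives $\|\nabla v\|\le Ct^{-1}\|\varepsilon(v)\|$ on $H$. Repeated even reflection in $y$ and the trace theorem on the unit square give $\|v_2(\cdot,0)\|_{H^{1/2}}^2\le Ct^{-1}\|\nabla v\|^2$. Hence

$$D\|v_2(\cdot,0)\|^2_{H^{1/2}}\le Cb(v,v).$$

All the operators above are therefore uniformly bounded from the dual of $H^{1/2}(0,1)$ to $H^{1/2}(0,1)$. The embedding $H^{1/2}\to L^2$ has singular values $O(k^{-1/2})$, so it is a limit of finite rank operators in the Schatten 4-norm. By Hölder's inequality for Schatten norms, our operators form a precompact set of Hilbert–Schmidt operators. For them, weak convergence implies convergence of the kernels in $L^2((0,1)^2)$.

For fixed $t$, convergence of the Galerkin method gives $\mathcal G_{t,h}\to\mathcal G_t$ weakly. To find the limit as $t\to0$, let $p$ be smooth and put $M(x)=\int_0^x(x-x')p(x')\,dx'$. Then $\int M^2=\iint G\,p\,p$. With $\chi(r)=1-3r^2+2r^3$, the stress

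$$\sigma_{11}=-t^{-2}M\chi''(y/t),\qquad\sigma_{12}=t^{-1}M'\chi'(y/t),\qquad\sigma_{22}=-p\,\chi(y/t)$$

is in equilibrium with $p$. The principle of complementary energy yields $(\mathcal G_tp,p)\le\int M^2+o(1)$.

Conversely, let $W$ be smooth and vanish near $x=1$, and put

$$v=\big(-(y-\tfrac t2)W',\ W+\tfrac\vartheta2(y-\tfrac t2)^2W''\big).$$

Then

$$(\mathcal G_tp,p)\ge2\int_{\Gamma_c}pv_2-D^{-1}b(v,v)\longrightarrow2\int MW''-\int(W'')^2 .$$

The supremum of the right side over $W$ is $\int M^2$. By polarization, $\mathcal G_t$ tends weakly to the operator with kernel $G$.

The assertion follows because the bilinear interpolants of $G$ converge uniformly, and the $L^2$-norm of a piecewise bilinear function is equivalent to $h$ times the Euclidean norm of its nodal values.

(ii) The entry $G^h_{jj}$ is the maximum of $Dv_2(x_j,0)^2/b(v,v)$ over the finite element space. The upper bound follows from Korn's inequality and the discrete Sobolev inequality [2]. For the lower bound, take $v_1=0$ and let $v_2$ interpolate $\log_+(r_0/\max(r,h))$. Here $r$ is the distance from the node and $r_0>0$ is small and fixed. The value at the node is $\log(r_0/h)$, and the energy is $O(\log(1/h))$. □

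On a fine mesh a single node is thus a very soft support. We obtain a support of finite stiffness from a sparse collection of nodes, as in homogenization with small holes [4]. Let $u^0_j$ denote the vertical displacement of the unconstrained discrete solution at the node $j$.

**Theorem 4.4.** *There exist $t_0>0$ and $\rho>0$ with the following property. For every $t<t_0$ there is $h_0>0$ such that, for every mesh of size $h<h_0$ and every load $g\in L^2(\Gamma_n)^2$, there is a piecewise linear obstacle with $\max_j(\psi_j-u_j^0)=1$ for which Algorithm 1 enters a cycle of period three. The same cycle occurs for every obstacle whose nodal values differ from these by at most $\rho$.*

*Proof.* Take $\xi_i$, $\mathbf G$ and $f$ from Theorem 2.2. The vector $\Psi=-\mathbf Gf$ is positive, and we scale $f$ so that $\max_i\Psi_i=1$. Fix $\delta>0$ so small that the four-point problem with the relation

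$$d=(\mathbf G+\delta I)p-\Psi \tag{14}$$

still has the run (5), without ties. Denote its states by $(d^A,p^A)$. We choose $\rho$ below, and then $t_0$ and $h_0$. The constants in the terms $O(\rho)$ depend only on the data of (14).

Put $c_j=G^h_{jj}-G(x_j,x_j)$. Put $F_{jl}=G^h_{jl}-G(x_j,x_l)$ for $j\ne l$, and $F_{jj}=0$. Let $\mathcal N_i$ be the set of nodes with $|x_j-\xi_i|\le\rho$. For small $\rho$ and $h$ these sets are disjoint and $|\mathcal N_i|\ge\rho/h$. We give each of their nodes the weight $m_j=1/c_j$, which is positive for small $h$ by Lemma 4.3(ii).

Select each $j\in\mathcal N_i$ independently with probability $c_j/(\delta|\mathcal N_i|)$. By Lemma 4.3(ii) this is at most one for small $h$. The selected weight in $\mathcal N_i$ has mean $1/\delta$. Its variance is at most $\max_jm_j/\delta$, which tends to zero with $h$.

The sum $X$ of $m_jm_l|F_{jl}|$ over all pairs of selected nodes has mean at most

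$$(\delta\rho)^{-2}h^2\sum_{j,l}|F_{jl}| .$$

By Lemma 4.3(i) and the Cauchy–Schwarz inequality, this is below $\rho^2/3$ if first $t$ and then $h$ are small. Hence there is a selection for which $X\le\rho^2$ and all four weights are within $\rho$ of $1/\delta$.

Discard the selected nodes $j$ with $\sum_{l\text{ selected}}m_l|F_{jl}|>\rho$. Their total weight is at most $\rho$. The remaining sets $B_i\subset\mathcal N_i$ and their union $B_*$ satisfy

$$\Big|\sum_{j\in B_i}m_j-\frac1\delta\Big|\le2\rho,\qquad\sum_{l\in B_*}m_l|F_{jl}|\le\rho\quad\text{for }j\in B_* . \tag{15}$$

After division of the forces by $D$, the discrete problem has the relation $d=G^hp-\tilde\psi$, where $\tilde\psi_j=\psi_j-u^0_j$. For $p$ supported in $B_*$ write $p_j=m_jq_j$, and let $\bar q_k$ be the weighted mean of $q$ over $B_k$. By (15) and the Lipschitz continuity of $G$,

$$(G^hp)_j=q_j+\delta^{-1}(\mathbf G\bar q)_i+O(\rho)\|q\|_\infty\qquad\text{for }j\in B_i. \tag{16}$$

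Let $A\subset\{1,2,3,4\}$. Without the remainder, the operator in (16) restricted to $B_A$ has an inverse which is bounded in the maximum norm, independently of the mesh. Indeed, taking weighted means gives a system for $\bar q$ with the matrix $(I+\delta^{-1}\mathbf G)_{AA}$, and then $q$ can be read off. For the right-hand side equal to $\Psi_i$ on $B_i$, the solution is $q_j=\delta p_i^A$.

Now suppose that $|\tilde\psi_j-\Psi_i|\le\rho$ on each $B_i$. A Neumann series shows that the discrete state with active set $B_A$ satisfies

$$q_j=\delta p_i^A+O(\rho)\quad(j\in B_i,\ i\in A),\qquad d_j=d_i^A+O(\rho)\quad(j\in B_i,\ i\notin A).$$

We fix $\rho$ so small that these quantities have the signs of $p_i^A$ and $d_i^A$ for $A=\emptyset$ and for the sets in (5). This choice does not depend on $t$ or $h$.

Finally, set $\tilde\psi_j=\Psi_i$ on $B_i$. At the nodes outside $B_*$ we take the obstacle so low that the gaps there are positive in all five states, for all perturbations of size at most $\rho$. This is possible because the forces in these states are bounded and do not depend on the values outside $B_*$. Algorithm 1 then runs through the sets $B_A$ with $A$ as in (5). □

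The obstacles in Theorem 4.4 are rough and depend on the mesh, whereas the data in Theorems 4.1 and 4.2 are fixed. We do not know whether a fixed smooth obstacle under a rectangle can produce cycles on all fine meshes.

## REFERENCES

[1] I. Ben Gharbia, J. Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, Math. Program. 134 (2012), pp. 349–364.

[2] S. C. Brenner, L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[3] M. Camar-Eddine, P. Seppecher, Determination of the closure of the set of elasticity functionals, Arch. Ration. Mech. Anal. 170 (2003), pp. 211–245.

[4] D. Cioranescu, F. Murat, A strange term coming from nowhere, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, Boston, 1997, pp. 45–93.

[5] F. E. Curtis, Z. Han, D. P. Robinson, A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization, Comput. Optim. Appl. 60 (2015), pp. 311–341.

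[6] P. Grisvard, Singularités en élasticité, Arch. Rational Mech. Anal. 107 (1989), pp. 157–180.

[7] F. Guevara Vasquez, G. W. Milton, D. Onofrei, Complete characterization and synthesis of the response function of elastodynamic networks, J. Elasticity 102 (2011), pp. 31–54.

[8] M. Hintermüller, K. Ito, K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, SIAM J. Optim. 13 (2003), pp. 865–888.

[9] M. Hintermüller, V. Kovtunenko, K. Kunisch, Semismooth Newton methods for a class of unilaterally constrained variational problems, Adv. Math. Sci. Appl. 14 (2004), pp. 513–535.

[10] M. Hintermüller, V. Kovtunenko, K. Kunisch, The primal-dual active set method for a crack problem with non-penetration, IMA J. Appl. Math. 69 (2004), pp. 1–26.

[11] S. Hüeber, B. I. Wohlmuth, A primal-dual active set strategy for non-linear multibody contact problems, Comput. Methods Appl. Mech. Engrg. 194 (2005), pp. 3147–3166.

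[12] J. A. Nitsche, A. H. Schatz, Interior estimates for Ritz–Galerkin methods, Math. Comp. 28 (1974), pp. 937–958.

[13] I. P. A. Papadopoulos, M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, preprint, arXiv:2607.26622, 2026.

[14] A. Rössle, Corner singularities and regularity of weak solutions for the two-dimensional Lamé equations on domains with angular corners, J. Elasticity 60 (2000), pp. 57–75.

[15] R. A. Toupin, Saint-Venant's principle, Arch. Rational Mech. Anal. 18 (1965), pp. 83–96.
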